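# Sharing variables among "on/off" constraints: a size threshold for approximate convex hull relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** The convex hull relaxation of $K$ "on/off" constraints on $n$ bounded variables is usually written with $nK$ additional variables. We study when a linear relaxation can share these variables, given a fixed tolerance on the right-hand sides and on the indicator variables. Each constraint consists of separable convex inequalities that are minimized at a common point of the box.

Suppose that there are $N$ inequalities in all, with normalized big-M constants at most $\Omega\ge2$. We show that $n$ additional variables and $(nN)^{O(\log\min\{\Omega,n\})}$ linear inequalities suffice, whatever the value of $K$. The order of this exponent is optimal. For $\delta>0$, large $n$, $K\le n$ and $\log^9n\le\Omega\le n$, some systems of linear "on/off" constraints need $Kn^{1-\delta}$ additional variables in every linear relaxation with at most $n^{c(\delta)\log\Omega}$ inequalities, even with tolerance $1/2$. For $K\le n$, polynomial size therefore requires $Kn^{1-o(1)}$ additional variables in the worst case. Both bounds are applied to the delay constraints of a routing problem.

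**Keywords** mixed integer nonlinear programming, on/off constraints, disjunctive programming, extended formulations, additional variables, delay constraints.

## 1 Introduction

Many mixed integer nonlinear programs contain constraints that are imposed only when a binary variable equals 1. Big-M models of these constraints are small but weak. Convex hull models are stronger, but they copy the continuous variables once per constraint. We ask whether all these copies are needed.

After scaling the bounds, the sets of interest are

$$\{(x,z)\in[0,1]^n\times\{0,1\}^K:\ f_\rho(x)\le1\ \ \forall\rho\in R_k\ \text{ if } z_k=1,\ \ \forall k\}.\tag{1}$$

The elements of $R_k$ are the *rows* of constraint $k$, and $N=\sum_k|R_k|\ge K$. Throughout the paper we assume:

**(A)** $f_\rho(x)=\sum_if_{\rho i}(x_i)$, where each $f_{\rho i}:[0,1]\to\mathbb R_+$ is convex and continuous. For each $k$, all rows in $R_k$ vanish at a common point $c^k\in[0,1]^n$.

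Any single continuous separable convex constraint $g(x)\le b$ with $b>\min g$ takes this form, with $f=(g-\min g)/(b-\min g)$. So does a system of such inequalities that are all monotone in the same directions. We let $\Omega\ge2$ be an upper bound on the rows over the box. It is the big-M constant of the normalized model.

For $\varepsilon\ge0$, set

$$\Gamma_0=[0,1]^n\times\{0\},\qquad \Gamma_1^k(\varepsilon)=\{x\in[0,1]^n: f_\rho(x)\le1+\varepsilon\ \ \forall\rho\in R_k\}\times\{1\}.$$

The convex hull relaxation requires $(x,z_k)\in conv(\Gamma_0\cup\Gamma_1^k(0))$ for every $k$. Disjunctive programming [1,5] expresses it with $nK$ additional variables. For linear rows this takes only $O(N+nK)$ inequalities.

Hijazi, Bonami, Cornuéjols and Ouorou [11] observed that these variables slow down solvers. They projected them out for order preserving functions, obtained exponentially many inequalities, and kept one per constraint in their computations. Their work leaves open what lies between the two descriptions. Since all the constraints act on the same vector $x$, one may hope that they can share their additional variables.

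We answer this question for linear relaxations with a fixed tolerance. In Section 2, we show that $n$ shared variables suffice for any number of constraints. The size is quasi-polynomial, and polynomial when $\Omega$ is bounded. In Section 3, we show for $K\le n$ and $\log^9n\le\Omega\le n$ that, once the exponent is reduced by a large enough constant factor, nearly all $nK$ variables are needed in the worst case. Section 4 treats delay constrained routing.

We write $a^+=\max\{a,0\}$, $a^-=(-a)^+$ and $w(S)=\sum_{i\in S}w_i$. The symbol $\log$ denotes the logarithm in base 2.

## 2 One set of additional variables for all constraints

Consider first the constraint "$x(P)\le q$ if $z=1$". Its convex hull is given [11] by the bounds and the inequalities

$$(|B|-q)\,z\le\sum_{i\in B}(1-x_i),\qquad\forall B\subseteq P.\tag{2}$$

If we accept an error $\varepsilon$ on $z$, only the sets $B$ of size $O(q/\varepsilon)$ matter. Replacing $P$ by a random sample makes $q$ logarithmic, but any one sample may cut off feasible points. We therefore use $n$ samples, and let a variable $y_\tau$ switch off sample $\tau$. The main observation is that the same switches work for all the constraints.

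**Definition 1** A polyhedron $\Pi\subseteq\mathbb R^n\times\mathbb R^K\times\mathbb R^t$ is an *$\varepsilon$-tight relaxation* of (1) with $t$ *additional variables* if:

1. for every $(x,z)$ in (1), there is a $y$ with $(x,z,y)\in\Pi$;
2. every $(x,z,y)\in\Pi$ satisfies $(x,(z_k-\varepsilon)^+)\in conv(\Gamma_0\cup\Gamma_1^k(\varepsilon))$ for all $k$.

Its *size* is the number of inequalities describing it. Equations are not counted.

Such a relaxation is allowed to be stronger than the convex hull relaxation. Adding the big-M constraints to it gives an exact mixed integer model. The tolerance refers to the normalized right-hand side, so it does not grow with $\Omega$.

We first adapt the argument of [11, Theorem 2] to assumption (A).

**Lemma 1** *Let $x\in[0,1]^n$ and $0<\zeta<1$. Let $x^1_i$ be the point of $[(x_i-1+\zeta)/\zeta,\ x_i/\zeta]$ closest to $c^k_i$, and let $x^0=(x-\zeta x^1)/(1-\zeta)$. Then:*

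1. *$x^0,x^1\in[0,1]^n$. If $x^1_i>c^k_i$ then $x^0_i=1$, and if $x^1_i<c^k_i$ then $x^0_i=0$.*
2. *$(x,\zeta)\in conv(\Gamma_0\cup\Gamma_1^k(\varepsilon))$ if and only if $f_\rho(x^1)\le1+\varepsilon$ for all $\rho\in R_k$.*

*Proof* The interval is the set of values of $x^1_i$ for which $x^0_i\in[0,1]$. Its left end is at most 1 and gives $x_i^0=1$. Its right end is at least 0 and gives $x^0_i=0$. This proves item 1 and the "if" part of item 2. For the converse, note that $x^1_i$ minimizes every $f_{\rho i}$, $\rho\in R_k$, over the part of the interval lying in $[0,1]$. ∎

**Definition 2** A *hinge* $e$ of constraint $k$ is an affine function

$$\sigma_e(x)=\frac{1-x_i}{1-a}\ \text{ with } c^k_i\le a<1,\qquad\text{or}\qquad\sigma_e(x)=\frac{x_i}{a}\ \text{ with } 0<a\le c^k_i.$$

Its *value* is $v_e(x)=(1-\sigma_e(x))^+$.

On the box, $\sigma_e\ge0$ and $0\le v_e\le1$. In Lemma 1, $v_e(x^1)>0$ implies $\sigma_e(x^0)=0$. Hence

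$$v_e(x^1)>0\ \Longrightarrow\ \sigma_e(x)=\zeta\,(1-v_e(x^1)).\tag{3}$$

**Lemma 2** *Let $0<\varepsilon\le1/2$ and $\delta=\varepsilon/8$. There exist an integer $\nu=\Theta(\varepsilon^{-3}\log(nN/\varepsilon))$ and, for all $k$, $\rho\in R_k$ and $\tau\in\{1,\dots,n\}$, a multiset $D_{\rho\tau}$ of hinges of constraint $k$, such that, with $q=(1+4\delta)\nu$ and $F_{\rho\tau}=\sum_{e\in D_{\rho\tau}}v_e$:*

1. *For every $x\in[0,1]^n$, at most $\delta n$ indices $\tau$ satisfy $F_{\rho\tau}(x)>q$ for some row $\rho$ with $f_\rho(x)\le1$.*
2. *For every $x\in[0,1]^n$ and every row $\rho$ with $f_\rho(x)>1+\varepsilon$, at most $\delta n$ indices $\tau$ satisfy $F_{\rho\tau}(x)\le q$.*
3. *Each $D_{\rho\tau}$ has at most $5\Omega\nu$ elements, of which $O(n^2/\varepsilon)$ are distinct.*

*Proof* **Interpolation.** Let $J=\lceil2n/\delta\rceil$. The *breakpoints* of $f_{\rho i}$ are $0$, $1$, $c^k_i$, and the points where it takes one of the values $j\delta/n$, $1\le j\le J$. By convexity there are at most $2J+3$ of them.

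Let $\tilde f_{\rho i}$ be the piecewise linear interpolation at these points. It is convex, nonnegative and zero at $c^k_i$. Therefore

$$\tilde f_\rho:=\sum_i\tilde f_{\rho i}=\sum_e\mu_{\rho e}v_e,\qquad\mu_{\rho e}\ge0,$$

with $O(nJ)$ hinges. Evaluating at the all-zero and all-one vectors gives $\sum_e\mu_{\rho e}\le2\Omega$.

**Sampling.** Put $G=N(2J+3)$ and $\nu=\lceil\delta^{-3}\ln(8GN)\rceil$. Give hinge $e$ a Poisson multiplicity of mean $\nu\mu_{\rho e}$ in $D_{\rho\tau}$, all multiplicities being independent. Since $0\le v_e\le1$, for every real $\lambda$,

$$\mathbb E\exp(\lambda F_{\rho\tau}(x))\le\exp\big(\nu\tilde f_\rho(x)(\exp(\lambda)-1)\big).$$

Markov's inequality with $\lambda=\pm\delta$ gives

$$\begin{aligned}\tilde f_\rho(x)\le1+\delta&\ \Longrightarrow\ \Pr[F_{\rho\tau}(x)>q]\le\exp(-\delta^2\nu),\\ \tilde f_\rho(x)\ge1+7\delta&\ \Longrightarrow\ \Pr[F_{\rho\tau}(x)\le q]\le\exp(-\delta^2\nu).\end{aligned}\tag{4}$$

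**Union bound.** The breakpoints of all rows cut the box into at most $G^n$ closed cells. Fix a cell $C$ and a row $\rho\in R_k$. In each coordinate, $C$ lies on one side of $c^k_i$. So $C$ has vertices $\underline x^\rho$ and $\overline x^\rho$ at which all hinge values of $\rho$ are, respectively, smallest and largest.

If $x\in C$ and $f_\rho(x)<2$, then each side of $C$ lies in an interpolation piece on which $f_{\rho i}$ varies by at most $\delta/n$. Thus

$$f_\rho(x)-\delta\le\tilde f_\rho(\underline x^\rho)\le\tilde f_\rho(\overline x^\rho)\le f_\rho(x)+\delta.\tag{5}$$

Call $\tau$ *bad* for $C$ if, for some row $\rho$, one of the following holds:

- $C$ contains a point with $f_\rho\le1$, and $F_{\rho\tau}(\overline x^\rho)>q$;
- $C$ contains a point with $f_\rho=1+\varepsilon$, and $F_{\rho\tau}(\underline x^\rho)\le q$.

By (4) and (5), each index is bad with probability at most $\pi=N\exp(-\delta^2\nu)$, independently of the other indices. The probability that some cell has more than $\delta n$ bad indices is at most $G^n2^n\pi^{\delta n}\le4^{-n}$.

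Outside this event, item 1 holds, and the conclusion of item 2 holds at all points where $f_\rho=1+\varepsilon$. If $f_\rho(x)>1+\varepsilon$, move $x$ towards $c^k$ until $f_\rho=1+\varepsilon$. No hinge value increases, so item 2 follows.

Finally, $|D_{\rho\tau}|$ is Poisson with mean at most $2\Omega\nu$, so it exceeds $5\Omega\nu$ with probability at most $\exp(-\nu)$. As $nN\exp(-\nu)\le1/8$, the three items hold together with probability at least $1/2$. ∎

Let $L=\lceil2q/\varepsilon\rceil$ and consider the following system, which has the same shape as (2):

$$\begin{aligned}&(|B|-q)(z_k-y_\tau)\le\sum_{e\in B}\sigma_e(x),&&\forall k,\ \rho\in R_k,\ \tau,\ \ B\subseteq D_{\rho\tau}\text{ with } q<|B|\le L,\\ &\sum_{\tau=1}^ny_\tau\le\delta n,&&(x,z,y)\in[0,1]^n\times[0,1]^K\times[0,1]^n.\end{aligned}\tag{6}$$

**Theorem 1** *Let (1) satisfy (A), let $0<\varepsilon\le1/2$ and let $W=\min\{\Omega,n/\varepsilon\}$. Then (6) is an $\varepsilon$-tight relaxation with $n$ additional variables and size*

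$$(nN/\varepsilon)^{O(\varepsilon^{-4}\log W)}.$$

*Proof* 1. Let $(x,z)$ be in (1). Set $y_\tau=1$ for the indices in item 1 of Lemma 2, and $y_\tau=0$ for the others. If $z_k=0$ or $y_\tau=1$, the left side of the first inequality of (6) is nonpositive. Otherwise $\sum_{e\in B}(1-\sigma_e(x))\le F_{\rho\tau}(x)\le q$, which is the required inequality.

2. Let $(x,z,y)$ satisfy (6) and fix $k$. We may assume that $\zeta=z_k-\varepsilon$ is positive. Take $x^1$ from Lemma 1, and suppose that $f_\rho(x^1)>1+\varepsilon$ for some $\rho\in R_k$.

At most $n/4$ indices have $y_\tau>\varepsilon/2$. By item 2 of Lemma 2, some $\tau$ therefore satisfies both $z_k-y_\tau\ge\zeta+\varepsilon/2$ and $F_{\rho\tau}(x^1)>q$. Let $A$ be the multiset of those $e\in D_{\rho\tau}$ with $v_e(x^1)>0$. Then $|A|>q$.

If $|A|\le L$, then (3) gives

$$\sum_{e\in A}\sigma_e(x)=\zeta\,(|A|-F_{\rho\tau}(x^1))<\zeta\,(|A|-q),$$

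so $B=A$ violates (6). If $|A|>L$, take $B\subseteq A$ with $|B|=L$. By (3), and since $L\varepsilon/2\ge q$ and $\zeta+\varepsilon/2<1$,

$$\sum_{e\in B}\sigma_e(x)\le\zeta L<(L-q)(\zeta+\varepsilon/2),$$

which again violates (6). Hence no such $\rho$ exists, and Lemma 1 shows that $(x,\zeta)$ lies in the required hull.

3. By item 3 of Lemma 2 and $L\ge\nu$, the number of multisets $B$ for one pair $(\rho,\tau)$ is at most $(O(n^2/\varepsilon))^L$. It is also at most $\binom{\lfloor5\Omega L\rfloor+L}{L}=\Omega^{O(L)}$. The size is thus $nN\,W^{O(L)}$, where $L=O(\varepsilon^{-4}\log(nN/\varepsilon))$. ∎

## 3 Smaller relaxations cannot share their variables

We now show that the exponent in Theorem 1 has the right order. We place a probability distribution on the feasible points and attach mutually orthogonal spaces of random variables to the rows. With few additional variables, some row's space is almost orthogonal to all of them. We then show that this row forces many inequalities.

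### 3.1 The instance and a random feasible point

Fix integers $r\ge1$ and $d\ge2$, a prime $p\ge(252r)^4$, and $K\le p^d$. Let $\mathbb F$ be the field with $p$ elements. The $n=p^{d+2}$ variables are indexed by $I=\mathbb F^2\times\mathbb F^d$.

Identify $\mathbb F^d$ with the field of order $p^d$. Choose in it distinct elements $a_1,\dots,a_K$ and an element $\vartheta\notin\mathbb F$. The linear maps $A_k(u)=a_k(u_1+u_2\vartheta)$ from $\mathbb F^2$ to $\mathbb F^d$ have injective pairwise differences. The rows of constraint $k$ are the parallel planes

$$P=\{(u,A_ku+b):u\in\mathbb F^2\},\qquad b\in\mathbb F^d,$$

and the system is

$$\frac{x(P)}{4r}\le1\ \ \forall P\in R_k\quad\text{if } z_k=1.\tag{7}$$

It has $N=nK/p^2$ rows, satisfies (A) with $c^k=0$, and has big-M constant $p^2/(4r)$.

Let $h=(h_1,\dots,h_r)$, where each $h_a$ is a pair of polynomials of degree at most 2 on $I=\mathbb F^{d+2}$. All $2r$ polynomials are independent and uniform.

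For $P\in R_k$, we regard the restriction $h|_P$ as a list of polynomials in $u$. These are again independent and uniform. The list $T_k$ of their homogeneous parts of degree 2 does not depend on the choice of $P\in R_k$. Given $T_k$, the affine parts are uniform. So the values of $h$ at two distinct points of $P$, or at three non-collinear points, are independent, uniform and independent of $T_k$.

Call $h_a$ *regular for $k$* if its two binary quadratic forms in $T_k$ have nonzero resultant. Define

$$c_i=|\{a:h_a(i)=(0,0)\}|,\qquad x_i=\min\{1,c_i\},$$

and let $z_k=1$ exactly when every $h_a$ is regular for $k$. A regular pair has no common factor on $P$, so by Bézout's theorem it has at most 4 zeros there. Hence $(x,z)$ always satisfies (7).

**Lemma 3** *Let $P\in R_k$ and $s\in\{0,1\}$. With probability at least $1/5$, $h_a$ is regular for $k$ and has exactly $s$ zeros on $P$.*

*Proof* The resultant is a nonzero polynomial of degree 4 in the coefficients, so $h_a$ is regular with probability at least $1-4/p$. Condition on regular quadratic parts, and let $Z\le4$ be the number of zeros. Counting points, pairs and non-collinear triples gives

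$$\mathbb EZ=1,\qquad\mathbb E\,Z(Z-1)=1-p^{-2},\qquad\mathbb E\,Z(Z-1)(Z-2)\ge(1-p^{-2})(1-p^{-1}).$$

On $\{0,\dots,4\}$ we have

$$\mathbf 1_{Z=0}\ge1-Z+\tfrac14Z(Z-1),\qquad\mathbf 1_{Z=1}\ge Z-Z(Z-1)+\tfrac13Z(Z-1)(Z-2).$$

Both conditional probabilities are therefore at least $(1-p^{-2})/4$, which suffices. ∎

### 3.2 A row that is barely served by the additional variables

We use the inner product $\mathbb E[gg']$ on real functions of $h$. For $P\in R_k$, let $\mathcal L_P$ be the span of the functions of $T_k$ and of the functions of a single value $h(i)$, $i\in P$. Let $\mathcal H_P$ be the orthogonal complement of $\mathcal L_P$ within the functions of $h|_P$.

Denote by $g^L$ and $g^H$ the projections of $g$ on these two spaces. Then $\mathbb E[g\mid h|_P]=g^L+g^H$. By the independence noted above,

$$g^L=\mathbb E[g\mid T_k]+\sum_{i\in P}\big(\mathbb E[g\mid h(i)]-\mathbb Eg\big).\tag{8}$$

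**Lemma 4** *The spaces $\mathcal H_P$ are mutually orthogonal. Each is orthogonal to the constants and to all $x_i$ and $z_k$.*

*Proof* Homogenize the polynomials to quadratic forms on $\mathbb F^{d+3}$. Restricting to $P$ then means restricting to $U_P=\mathrm{span}\{(1,i):i\in P\}$.

For $P'\ne P$, choose a basis of $\mathbb F^{d+3}$ that contains bases of $U_P\cap U_{P'}$, $U_P$ and $U_{P'}$. In this basis the coefficients are independent and uniform. Hence $h|_P$ and $h|_{P'}$ are conditionally independent given the restriction to $U_P\cap U_{P'}$.

If $P$ and $P'$ belong to the same constraint $k$, that restriction is $T_k$. Otherwise, since $A_k-A_{k'}$ is injective, it is either trivial or the value of $h$ at a common point of $P$ and $P'$. In each case, all functions of that restriction lie in $\mathcal L_P$, so the elements of $\mathcal H_P$ have conditional mean zero.

It follows that $\mathcal H_P$ is orthogonal to every function of $h|_{P'}$. It is also orthogonal to $\mathcal L_P$. To conclude, note that each of $1$, $x_i$ and $z_k$ lies in $\mathcal L_{P''}$ for some row $P''$. ∎

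**Lemma 5** *Let $V$ be the span of $1$, the $x_i$, the $z_k$ and $t$ further functions of $h$. Then there are a row $P$ and a function $\theta\ge0$ with $(\mathbb E\theta)^2\le t/N$ such that the following holds. If $g_j\in V$ are nonnegative and $\sum_jg_j\le b$ everywhere, then*

$$\sum_j(g_j^L)^-\le b\,\theta\quad\text{everywhere}.$$

*Proof* Let $e_1,\dots,e_{t'}$, with $t'\le t$, be an orthonormal basis of the subspace of $V$ orthogonal to $1$, $x$ and $z$. By Lemma 4 and Bessel's inequality, the squared norms of their projections on all the spaces $\mathcal H_P$ sum to at most $t$. So for some $P$, the function $\theta=(\sum_s(e_s^H)^2)^{1/2}$ satisfies $\mathbb E\theta^2\le t/N$. By Lemma 4 and the Cauchy–Schwarz inequality,

$$|g^H|\le\theta\,\|g\|_2\quad\text{everywhere, for all } g\in V.$$

Fix an outcome $h^*$. Choose signs so that $g=\sum_j\pm g_j$ satisfies $g^H(h^*)=\sum_j|g_j^H(h^*)|$. Since $|g|\le b$, this sum is at most $b\,\theta(h^*)$. Finally, $g_j^L+g_j^H=\mathbb E[g_j\mid h|_P]\ge0$ gives $(g_j^L)^-\le|g_j^H|$. ∎

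### 3.3 Analysis of one row

Fix $P\in R_k$. We compare two kinds of events.

- For $X\subseteq P$ with $|X|=r$, the event $\mathcal E_X$ says that each $h_a$ is regular for $k$ and has exactly one zero on $P$, and that these zeros form $X$. On this event $z_k=1$.
- The event $\mathcal O$ says that the second polynomial of $h_1$ vanishes identically on $P$, and that $h_2,\dots,h_r$ have no zero on $P$. On this event $x|_P$ is the indicator of the zeros of one uniform polynomial of degree at most 2.

Translating $u$ in one pair $h_a|_P$ moves its zeros while preserving its distribution and its quadratic parts. So the disjoint events $\mathcal E_X$ are equally likely, and the law of $T_k$ given $\mathcal E_X$ does not depend on $X$. By Lemma 3 and $r\le p^2/2$,

$$\Pr\Big[\bigcup_X\mathcal E_X\Big]\ge10^{-r},\qquad\Pr[\mathcal O]\ge p^{-6}5^{-r}.\tag{9}$$

For a function $g$ of $(x,z)$ and for $i\in P$, define

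$$w_i(g)=\mathbb E[g\mid c_i=0]-\mathbb E[g\mid c_i=1],\qquad\alpha(g)=\mathbb E[g^L\mid\mathcal O],\qquad\eta(g)=\mathbb E[(g^L)^-\mid\mathcal O].$$

Put $a(g)=\alpha(g)+3p^3\eta(g)$. Since $\alpha\ge-\eta$, we have $a\ge\alpha^++2p^3\eta\ge0$.

**Lemma 6** *There is a linear functional $\beta$ such that, for every function $g$ of $(x,z)$:*

1. *$\mathbb E[g^L\mid\mathcal E_X]=\beta(g)-\sum_{i\in X}w_i(g)$ for all $X$.*
2. *The set $H(g)=\{i\in P:w_i(g)>2p^{-1/4}a(g)\}$ has fewer than $p^{3/2}$ elements.*

*Proof* Permuting the pairs $h_a$, or applying an invertible $2\times2$ matrix to one of them, changes neither the distribution of $h$ nor the point $(x,z)$. Thus $\mathbb E[g\mid h(i)]$ depends only on $c_i$. On $\mathcal E_X$ and on $\mathcal O$, we have $c_i=x_i$ for all $i\in P$. On these events, (8) therefore reads

$$g^L=\psi_g(T_k)-\sum_{i\in P}w_i(g)\,x_i,\tag{10}$$

where $\psi_g$ depends linearly on $g$. Item 1 follows with $\beta(g)=\mathbb E[\psi_g(T_k)\mid\mathcal E_X]$.

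For item 2, write $H=H(g)$ and $w=w(g)$, and suppose $H\neq\emptyset$. Condition on $\mathcal O$ from now on. The variables $\xi_i=x_i-1/p$, $i\in P$, have mean 0, variance $v=(1-1/p)/p$ and third moment $v(1-2/p)$. They are 3-wise independent, because polynomials of degree at most 2 interpolate arbitrary values at any three points. Given $T_k$, they keep their law and remain pairwise independent.

Let $\gamma=\sqrt{|H|/p}$ and $\varphi=(\gamma+\xi(H))^2$. Then:

- $\mathbb E[\varphi\mid T_k]=\gamma^2+|H|v$, which is a constant at most $2\gamma^2$;
- $\mathbb E[\xi_i\varphi]=v(2\gamma+1-2/p)\ge\gamma/p$ for $i\in H$, and $\mathbb E[\xi_i\varphi]=0$ for $i\notin H$;
- $0\le\varphi\le4|H|^2\le4\gamma^2p^3$.

Multiply (10) by $\varphi$ and take expectations. As $w(H)>0$, we obtain

$$-4\gamma^2p^3\eta(g)\le\mathbb E[g^L\varphi]\le2\gamma^2\alpha(g)^+-\frac{\gamma}{p}\,w(H).$$

Hence $w(H)\le2\sqrt{p|H|}\,a(g)$. By the definition of $H$, we also have $w(H)>2p^{-1/4}|H|\,a(g)$. These two bounds force $a(g)>0$ and $|H|<p^{3/2}$. ∎

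**Theorem 2** *Let $r\ge1$ and $d\ge2$ be integers, let $p\ge(252r)^4$ be a prime, and let $n=p^{d+2}$ and $K\le p^d$. Then every $\frac12$-tight relaxation of (7) of size at most $p^{r/4}$ has at least*

$$nK\,p^{-20}\,2^{-16r}$$

*additional variables.*

*Proof* Let $\Pi$ be such a relaxation, with $M$ inequalities and $t$ additional variables. Fix one lift $y(x,z)$ for each feasible point. At our random point, the slacks $g_1,\dots,g_M$ and the constant $g_0=1$ are nonnegative functions of $(x,z)$. They lie in the span $V$ of $1$, $x$, $z$ and $y$. Take $P\in R_k$ and $\theta$ from Lemma 5, and put $\bar\theta=\mathbb E\theta$.

**Choice of an inequality.** Let $S$ be a uniform subset of $P$ with $8r$ elements. We have $|P|=p^2$ and $\binom{8r}{r}\le22^r$. By item 2 of Lemma 6,

$$\Pr\big[\exists j:\ |S\cap H(g_j)|\ge r\big]\le(M+1)\,22^rp^{-r/2}\le2\,(22p^{-1/4})^r<\tfrac12.$$

By (9), the average of $\mathbb E[\theta\mid\mathcal E_X]$ over all $X$ is at most $10^r\bar\theta$. Markov's inequality then gives a set $S$ such that

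$$|S\cap H(g_j)|<r\ \ \forall j,\qquad\sum_{X\subseteq S,\,|X|=r}\mathbb E[\theta\mid\mathcal E_X]\le3\cdot220^r\,\bar\theta.\tag{11}$$

The inequality $8r-x(S)\ge2rz$ holds on $\Gamma_0\cup\Gamma_1^k(\frac12)$. So the affine function

$$\ell=9r-2rz_k-x(S)$$

is nonnegative on $\Pi$. By Farkas' lemma, $\ell=\sum_j\lambda_jg_j$ on $\Pi$ for some $\lambda_j\ge0$. Since $\ell\le9r$ at feasible points, Lemma 5 gives

$$\sum_j\lambda_j(g_j^L)^-\le9r\,\theta.\tag{12}$$

As $\ell\in\mathcal L_P$, direct computation gives $w_i(\ell)=1$ for $i\in S$, $\beta(\ell)=7r$ and $\alpha(\ell)\le9r$. Together with (9) and (12), the last bound implies

$$\sum_j\lambda_j\,a(g_j)\le9r\,(1+3p^95^r\bar\theta).\tag{13}$$

**Comparison of coefficients.** For each $j$, choose a set $X_j$ of $r$ elements with $S\cap H(g_j)\subseteq X_j\subseteq S$. Apply item 1 of Lemma 6 to $X_j$, and the definition of $H(g_j)$ to the other $7r$ elements of $S$. This gives

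$$\sum_{i\in S}w_i(g_j)\le\beta(g_j)+\sum_{X\subseteq S,\,|X|=r}\mathbb E[(g_j^L)^-\mid\mathcal E_X]+14r\,p^{-1/4}a(g_j).$$

Multiply by $\lambda_j$ and sum over $j$. By (11), (12) and (13),

$$8r\le7r+27r\cdot220^r\bar\theta+126r^2p^{-1/4}(1+3p^95^r\bar\theta).$$

Since $126\,r\,p^{-1/4}\le\frac12$, we get

$$1\le(54\cdot220^r+3p^95^r)\,\bar\theta\le p^92^{8r}\bar\theta.$$

Therefore $t\ge N\bar\theta^2\ge nK\,p^{-20}2^{-16r}$. ∎

**Corollary 1** *Let $1\le K\le n$. In each item below, "a system" is a set (1) with $n$ continuous variables, $K$ constraints and at most $n^2$ rows, all linear with nonnegative coefficients.*

1. *For every $M\ge2$, there is a system whose $\frac12$-tight relaxations of size at most $M$ all have at least $\lfloor nK\,2^{-C\sqrt{\log M}}\rfloor$ additional variables, where $C$ is an absolute constant.*
2. *For every $\delta>0$, there is a $c>0$ such that the following holds for all large $n$ and $\log^9n\le\Omega\le n$. There is a system with big-M constant at most $\Omega$ whose $\frac12$-tight relaxations of size at most $n^{c\log\Omega}$ all have at least $Kn^{1-\delta}$ additional variables.*

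*Proof* Given $r$ and $p$ with $p^4\le n$, take the largest $d$ with $p^{d+2}\le n$, and build (7) with $\min\{K,p^d\}\ge K/p^3$ constraints. Pad it with unused variables and repeated constraints. Fixing the new variables and indicators to 0 turns a relaxation of the padded system into one of (7). Theorem 2 thus gives the bound $nKp^{-24}2^{-16r}$.

1. Take $r=\max\{12,\lceil\sqrt{\log M}\rceil\}$ and a prime $p\in[2^{4r},2^{4r+1}]$. Then $p^{1/4}\ge252r$ and $p^{r/4}\ge M$. If $p^4>n$, the claimed bound is 0 for large $C$.

2. For a small constant $\gamma>0$, take $r=\lceil\gamma\log n\rceil$ and a prime $p\in[p_0/2,p_0]$, where $p_0=\min\{\sqrt\Omega,n^\gamma\}$. For large $n$ we have $(252r)^4\le p\le n^{1/4}$ and $p^2\le\Omega$. Moreover, $p^{24}2^{16r}=n^{O(\gamma)}\le n^\delta$. Finally, $\log p\ge\gamma\log\Omega-1$, so $p^{r/4}\ge n^{c\log\Omega}$ with $c=\gamma^2/8$. ∎

By Theorem 1, the systems in item 2 have $\frac12$-tight relaxations of size $n^{O(\log\Omega)}$ with only $n$ additional variables. For $K=n$, a constant factor in the exponent of the size thus separates $n^{2-\delta}$ additional variables from $n$.

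*Connections to earlier works: theory.* The copies can be eliminated exactly when $\Gamma_0$ is a point [10], for order preserving functions [11], and for several related unions [4,15]. These results treat one disjunction at a time. For a box they use exponentially many inequalities or nonsmooth expressions. Lemma 1 is such a nonsmooth description, so any lower bound must restrict the form of the constraints, as ours does to linear ones. The $P$-split formulations [12] interpolate between big-M and the convex hull, again with variables attached to each disjunction.

The closest lower bounds are those of Conforti, Di Summa and Faenza [7]. For the union of two polytopes in $\mathbb R^n$, they show that polynomial size can require a number of additional variables of order $n$, and of order $n/\log n$ for approximations. They count facets of the projection. For the convex hull relaxation of (7), that count cannot give more than $O(n)$. Corollary 1 gives $n^{2-o(1)}$ for a set in dimension $2n$, with a constant tolerance.

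Several of our tools are borrowed. The choice of a few samples that serve all inputs follows Newman's argument in communication complexity [13]. Sampling also appears in the approximate formulations of Gomory closures in [9], where the measure is extension complexity. The use of slack functions goes back to Yannakakis [16], and (8) is a first-order Hoeffding decomposition [8]. Restrictions of polynomials to planes are standard in low-degree testing [14]. Choosing a random inequality that avoids the few influential coordinates of each slack function is in the spirit of [6].

## 4 Application: The Delay Constrained Routing Problem

In the model of [3,11], arc $e\in E$ carries a load $x_e\in[0,u_e]$, where $u_e$ is below its capacity $c_e$. Each of the $N$ candidate paths $P$ has an indicator $z_P$ and a delay constraint

$$\sum_{e\in P}\frac1{c_e-x_e}\le\alpha_P\quad\text{if } z_P=1.\tag{14}$$

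Let $d_P=\sum_{e\in P}1/c_e$. We assume $d_P<\alpha_P$, since otherwise the path can carry no flow. Subtracting $d_P$ and dividing by $\alpha_P-d_P$ puts (14) in the form (1), with one row per constraint. The reduced convex hull model of [11] has $\Lambda=\sum_P|P|$ additional variables.

**Corollary 2** *Let $0<\varepsilon\le1/2$. Then the constraints (14) have an $\varepsilon$-tight relaxation with $|E|$ additional variables and size $(|E|N/\varepsilon)^{O(\varepsilon^{-4}\log(|E|/\varepsilon))}$. In each of its solutions, every point $(x,(z_P-\varepsilon)^+)$ lies in the convex hull for the delay bound $(1+\varepsilon)\alpha_P$.*

*Proof* Apply Theorem 1, and note that $\alpha_P+\varepsilon(\alpha_P-d_P)\le(1+\varepsilon)\alpha_P$. ∎

Thus one variable per arc can replace one variable per path and arc. At polynomial size this is impossible in general.

**Proposition 1** *Let $a\ge1$ be fixed. There are arbitrarily large instances of (14), with $\Lambda=|E|^{2-o(1)}$, for which every $\frac14$-tight relaxation of size at most $|E|^a$ has at least $\Lambda^{1-o(1)}$ additional variables.*

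*Proof* For large $r$, take a prime $p\in[2^{4r},2^{4r+1}]$, $d=\lfloor r/(4a)\rfloor-2$ and $K=p^d$. Place $p^2$ layers in series, indexed by $u\in\mathbb F^2$. Each layer consists of $p^d$ parallel arcs, so that $E=I$. Every plane in (7) contains one arc of each layer, and is therefore a path.

Take these paths as candidates, with $u_e=1$, $c_e=6$ and $\alpha_P=p^2/6+4r/30$. The normalized row is

$$f_P(x)=\frac1{4r}\sum_{e\in P}\frac{5x_e}{6-x_e},\qquad\text{so that}\qquad\frac56\cdot\frac{x(P)}{4r}\le f_P(x)\le\frac{x(P)}{4r}.$$

In a $\frac14$-tight relaxation, substitute $z_P=z_k$ for all $P\in R_k$. By the right inequality, every point of (7) still has a lift. By the left one, $f_P(x)\le5/4$ implies $x(P)/(4r)\le3/2$. Membership in a hull is preserved when the indicator decreases, and by Lemma 1 it can be checked row by row. We therefore obtain a $\frac12$-tight relaxation of (7).

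Theorem 2 applies because $|E|^a\le p^{r/4}$. It remains to note that $\Lambda=nK=|E|^2/p^2$ and $p^{20}2^{16r}\le p^{24}=|E|^{o(1)}$. ∎

*Connections to earlier works: application.* Both statements concern the delay constraints over the box of arc loads, which is the set convexified in [11]. Ben-Ameur, Beraud-Sudreau, Kerivin and Martin [2] recently obtained a stronger conic relaxation by also using the link between path flows and arc loads. It contains one term per path and arc. Our results do not say whether the variables of that relaxation can be shared.

## 5 Conclusion

For linear relaxations with a fixed tolerance, and under assumption (A), the need for one copy of the variables per "on/off" constraint depends on the number of inequalities allowed. With polynomially many rows, $n$ shared variables suffice at size $n^{O(\log\min\{\Omega,n\})}$. For $K\le n$ and $\log^9n\le\Omega\le n$, an exponent of smaller order can force $Kn^{1-o(1)}$ variables. In particular, among polynomial-size linear relaxations, the $nK$ variables of the classical formulation are nearly optimal in the worst case when $K\le n$.

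The exponent in Theorem 1 depends heavily on $\varepsilon$, and we make no computational claim for (6). The best dependence on $\varepsilon$ remains open, as do the extensions of the lower bound to $K$ much larger than $n$ and to semidefinite relaxations.
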